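\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\setcitestyle{authoryear,round}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Braw}{B_{\mathrm{raw}}}
\newcommand{\Bquot}{B_{\mathrm{quot}}}
\newcommand{\kexact}{\kappa_{\mathrm{exact}}}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\vect}{\operatorname{vec}}

\title{When Retuning Cannot Repair a Flatness Proxy:\\
A Convexity Proof and the Exact Exceptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two softmax classifiers with identical predictions can be moved in different directions by the same relative-flatness regularizer. \citet{opazo2026} proved that rescaling the regularizer cannot remove the discrepancy at almost every probability vector, for one fixed-feature example with at least three classes. That proof combines an explicitly evaluated minor, the theorem on zero sets of real-analytic functions, and a limiting argument that adds classes. We replace all three by the fact that a strictly convex function takes each value at most twice. The new argument is a few lines long, treats all numbers of classes together, and proves more: retuning fails at \emph{every} probability vector with at least three distinct entries. We determine what happens at the remaining vectors and show that the conclusion also holds for finite gradient steps.
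\end{abstract}

\section{Introduction}

Flatness is measured in parameter space, so it can distinguish models that compute the same function \citep{dinh2017}. Relative flatness removes one such dependence by weighting curvature with the layer's weights \citep{petzka2021}. A convenient upper bound on its last-layer form has since served as a regularizer \citep{han2025} and as the basis of a robustness certificate \citep{walter2026}.

\citet{opazo2026} observed that this proxy changes when one vector is added to all classifier rows, although no prediction does. A natural response is to give each parameterization its own regularization coefficient. Corollary~3 of that paper shows that this generically cannot work. The paper labels no statement a theorem, and we take this concluding result as its main theorem.

The product rule reduces the theorem to one question. If $p$ is the probability vector and $P$ is the softmax Jacobian, are $P\log p$ and $P^2p$ linearly independent? The original proof checks a minor at one point and extends the conclusion by analyticity, which leaves the exceptional points unidentified.

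Our approach is to cancel one factor of $P$. A dependence then says that a parabola and a logarithmic curve meet at every entry of $p$. Comparing the smallest and largest entries shows that the logarithmic curve is increasing, hence concave, so the curves meet at most twice.

The paper provides the following.

\begin{itemize}
\item \textbf{A simpler proof.} Proposition~\ref{prop:three} and Corollary~\ref{cor:main} prove the main theorem in full from the definitions in Section~\ref{sec:definitions}. They use no determinant, numerical witness, analyticity, or reduction to three classes.

\item \textbf{The exact exceptions.} The almost-everywhere conclusion becomes an explicit condition: three of the logits are distinct. Corollary~\ref{cor:exceptions} settles all other cases, and Corollary~\ref{cor:finite} covers steps of any size.

\item \textbf{Companion results.} For completeness, Sections~\ref{sec:gauge} and~\ref{sec:certificates} give condensed proofs of Opazo's centering and certification results. The main proof uses neither section.
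\end{itemize}

\section{Preliminaries}

\subsection{The proxy and its symmetry}
\label{sec:definitions}

\paragraph{The softmax Jacobian.}
Let $K\geq2$, $W\in\R^{K\times d}$, $h\in\R^d$, and $p=\softmax(Wh)$. All entries of $p$ are positive, and the entrywise logarithm $\log p$ differs from $Wh$ by a multiple of $\one$. The Jacobian of softmax is the symmetric matrix $P=\operatorname{Diag}(p)-pp^\top$. It acts by
\begin{equation}
(Px)_i=p_i\,(x_i-p^\top x),
\qquad\text{so}\qquad
\ker P=\operatorname{span}\{\one\}.
\label{eq:P}
\end{equation}
Its quadratic form $x^\top Px$ is the variance of the entries of $x$ under $p$.

\paragraph{Three flatness scores.}
Write $q=\lVert p\rVert_2^2<1$ and $s=\lVert h\rVert_2^2(1-q)$, so that $s>0$ when $h\neq0$. Let $\bar w=K^{-1}W^\top\one$ be the mean row and $W_c=W-\one\bar w^\top$ the centered classifier. In the notation of \citet{opazo2026}, the exact contraction, the raw proxy, and the quotient proxy are
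\begin{equation}
\kexact=\lVert h\rVert_2^2\Tr(W^\top PW),\qquad
\Braw=s\lVert W\rVert_F^2,\qquad
\Bquot=s\lVert W_c\rVert_F^2.
\end{equation}

\paragraph{Gauge shifts and functional velocities.}
A model has parameters $\theta=(W,\xi)$, where $\xi$ collects everything outside the classifier. The gauge shifts $G_v(W)=W+\one v^\top$, for $v\in\R^d$, leave $\xi$ fixed and trace out the \emph{orbit} of $\theta$. A function is \emph{invariant} if it is constant on every orbit. For example, $p$ and $s$ are invariant, because a shift adds the same number to all logits. Since shifts are translations, the derivative of a differentiable invariant function is itself invariant, and it vanishes in each direction $\one v^\top$.

For a model output $F$ and a score $S$, the \emph{functional velocity} $\mathcal V_S=J_F\nabla_\theta S$ is the rate at which $F$ changes under gradient ascent on $S$. \emph{Scalar retuning} between two points $\theta_1,\theta_2$ of an orbit asks for nonzero $\lambda_1,\lambda_2$ with $\lambda_1\mathcal V_S(\theta_1)=\lambda_2\mathcal V_S(\theta_2)$.

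\subsection{Relation to prior work}

The theorem and its reduction to the pair $P\log p$, $P^2p$ are due to \citet{opazo2026}, whose proof is the only earlier one we know. For $K=3$, it evaluates a $2\times2$ minor at $p=(1/2,3/10,1/5)$ and obtains $\frac{9}{25000}\log(640/6561)$. It then uses the fact that a nonzero real-analytic function on a connected open set vanishes only on a null set. For $K>3$, it perturbs this witness away from the boundary of the larger simplex. We keep the reduction, which we rederive, and replace everything after it.

Limiting the number of distinct probabilities by counting the roots of a scalar equation is a standard device in extremal problems for entropy. \citet[proof of Theorem~1]{skorski2017} applies it to a power plus a logarithm. Building on \citet{harremoes2001}, \citet[Section~2]{harremoes2009} uses generalized Vandermonde determinants to show that gradients of R\'enyi entropies are independent when enough probabilities are distinct. Root counting alone is insufficient here, since $t(t-q)=\alpha\log t+\beta$ can have three solutions when $\alpha<0$. The step we add is to show that a dependence forces $\alpha>0$.

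\section{One symmetry, one varying scalar}
\label{sec:gauge}

Along an orbit, the raw proxy changes only through $\lVert W\rVert_F^2$. We begin with the consequences for its value. The statement is Proposition~1 of \citet{opazo2026}, and the proof condenses the one given there.

\begin{proposition}[The proxy along an orbit]
\label{prop:gauge}
The probabilities and $\kexact$ are invariant, while $\Braw(G_{tv}(W),h)\to\infty$ as $|t|\to\infty$ whenever $h\neq0$ and $v\neq0$. On the orbit of $W$, the Frobenius norm is minimized only at $W_c$, and
\begin{equation}
\kexact(W,h)\leq\Bquot(W,h)=\min_v\Braw(G_v(W),h)\leq\Braw(W,h).
\end{equation}
The full-model gradients of $\kexact$ and $\Bquot$ are invariant.
\end{proposition}

\begin{proof}
The contraction is invariant because $p$ is and $P\one=0$. The sum $G_v(W)=W_c+\one(\bar w+v)^\top$ is orthogonal, so
\begin{equation}
\lVert G_v(W)\rVert_F^2=\lVert W_c\rVert_F^2+K\lVert\bar w+v\rVert_2^2.
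\label{eq:pythagoras}
\end{equation}
As $s$ is invariant, this gives the divergence and both minima. Next, $P$ is positive semidefinite with trace $1-q$, so $P\preceq(1-q)I$. Hence $\kexact\leq\Braw$ throughout the orbit, and in particular at $W_c$. The last claim holds because $\kexact$ and $\Bquot$ are invariant functions.
\end{proof}

If $w_r^\top$ is row $r$ of $W$, the choice $v=-w_r$ makes $r$ the reference class. Averaging Equation~\eqref{eq:pythagoras} over these $K$ choices gives $2\lVert W_c\rVert_F^2$, which is the factor of two in Opazo's Corollary~1.

\section{From convexity to training interventions}
\label{sec:main}

The next proposition is the whole of the new argument.

\begin{proposition}[Three values force independence]
\label{prop:three}
If $p$ has at least three distinct entries, then $P\log p$ and $P^2p$ are linearly independent.
\end{proposition}

\begin{proof}
Since $\log p$ is not constant, $P\log p\neq0$. A dependence would therefore read $P(Pp-\alpha\log p)=0$ for some $\alpha$. By Equation~\eqref{eq:P}, there would be a constant $\beta$ with
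\begin{equation}
p_i(p_i-q)=\alpha\log p_i+\beta\qquad\text{for every }i.
\label{eq:scalar}
\end{equation}
The number $q=\sum_ip_i\cdot p_i$ is a weighted average of the entries of $p$. The left side is thus negative at the smallest entry and positive at the largest, which forces $\alpha>0$. But then $t\mapsto t(t-q)-\alpha\log t$ is strictly convex on $(0,\infty)$ and cannot equal $\beta$ at three points.
\end{proof}

\begin{corollary}[Main theorem: scalar retuning fails]
\label{cor:main}
Let the output $F(\theta)$ and the scalar $a(\theta)$ be differentiable and invariant. Put $c=\lVert W\rVert_F^2$ and $S=ac$.
\begin{enumerate}
\item[(i)] The functional velocity is
\begin{equation}
\mathcal V_S=A+cB,\qquad A=2aJ_{F,W}\vect(W),\qquad B=J_F\nabla_\theta a,
\label{eq:velocity}
\end{equation}
where $J_{F,W}$ is the $W$-block of $J_F$, and both $A$ and $B$ are invariant. Suppose they are linearly independent on an orbit containing $\theta_1,\theta_2$ with $c_1\neq c_2$. Then $\lambda_1\mathcal V_S(\theta_1)=\lambda_2\mathcal V_S(\theta_2)$ only if $\lambda_1=\lambda_2=0$.
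\item[(ii)] Take $S=\Braw$ and $F=p$ for one example with fixed feature $h\neq0$. Then $A$ and $B$ are independent whenever $p$ has at least three distinct entries. For every $K\geq3$, this includes almost every $p$ in the simplex interior, with respect to $(K-1)$-dimensional Lebesgue measure.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Equation~\eqref{eq:velocity} is the product rule. The vectors $A$ and $B$ are invariant because $a$, $\nabla_\theta a$, and $J_F$ are invariant and $J_{F,W}\vect(\one v^\top)=0$. For $c_1\neq c_2$, the velocities $A+c_1B$ and $A+c_2B$ span the same plane as $A$ and $B$, so they too are independent.

(ii) Here $a=s$ and $\nabla_Ws=-2\lVert h\rVert_2^2\,Pp\,h^\top$. Moving $W$ in a direction $U$ moves $p$ at the rate $PUh$, so
\begin{equation}
A=2sPWh=2sP\log p,\qquad B=-2\lVert h\rVert_2^4P^2p.
\label{eq:AB}
\end{equation}
Both scalar factors are nonzero, and Proposition~\ref{prop:three} applies. When $K\geq3$, every remaining $p$ lies on one of the finitely many hyperplanes $p_i=p_j$ with $i\neq j$, each of which meets the simplex in a null set.
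\end{proof}

This completes the proof of the main theorem. The two corollaries below go beyond it.

\paragraph{The condition cannot be weakened.}
Equation~\eqref{eq:scalar} also describes the vectors that Proposition~\ref{prop:three} leaves out. They form finitely many line segments through the uniform distribution, whatever the number of classes.

\begin{corollary}[The exact exceptions]
\label{cor:exceptions}
In the setting of Corollary~\ref{cor:main}(ii), the vectors $A$ and $B$ are dependent exactly when $p$ has at most two distinct entries. If $p$ is uniform, both vanish. If $p$ takes exactly two values $p_-<p_+$, define
\begin{equation}
\alpha=\frac{(p_+-p_-)(p_++p_--q)}{\log(p_+/p_-)}>0,\qquad
c_\star=\frac{s}{\alpha\lVert h\rVert_2^4}.
\end{equation}
Then retuning between points of the orbit with $c_1\neq c_2$ is possible if and only if $c_\star\notin\{c_1,c_2\}$.
\end{corollary}

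\begin{proof}
For uniform $p$, both $p$ and $\log p$ lie in $\ker P$. In the two-valued case, $\alpha>0$ because $q<p_+$, and this $\alpha$ makes Equation~\eqref{eq:scalar} hold at $p_-$ and $p_+$ with a common $\beta$. Hence $P^2p=\alpha P\log p$, and Equation~\eqref{eq:AB} gives
\[
\mathcal V_S=2s\,(1-c/c_\star)\,P\log p,\qquad P\log p\neq0.
\]
The two velocities are therefore collinear, and at most one of them is zero. Nonzero scalars align them exactly when neither is zero.
\end{proof}

\paragraph{The step need not be infinitesimal.}
With the feature fixed, the logits are linear in $W$. The velocity criterion therefore decides the outcome of an actual gradient step.

\begin{corollary}[Finite steps]
\label{cor:finite}
In the same setting, let $W_1,W_2$ lie on one orbit and let $\mathcal L(W)$ be a differentiable invariant loss. For real $\eta,\lambda_1,\lambda_2$, set
\[
W_k^+=W_k-\eta\nabla\mathcal L(W_k)-\lambda_k\nabla_W\Braw(W_k,h),\qquad k=1,2.
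\]
Then $\softmax(W_1^+h)=\softmax(W_2^+h)$ if and only if $\lambda_1\mathcal V_S(W_1)=\lambda_2\mathcal V_S(W_2)$. If $c_1\neq c_2$ and $p$ has at least three distinct entries, this happens only for $\lambda_1=\lambda_2=0$.
\end{corollary}

\begin{proof}
Let $P$ be the common Jacobian before the step. The new probabilities agree exactly when the new logits differ by a multiple of $\one$, that is, when $P(W_1^+-W_2^+)h=0$. The two loss gradients coincide and $P(W_1-W_2)h=0$, so this vector equals $\lambda_2\mathcal V_S(W_2)-\lambda_1\mathcal V_S(W_1)$. Corollary~\ref{cor:main} gives the last claim.
\end{proof}

\section{From convexity to robustness certificates}
\label{sec:certificates}

The counterexample and the repaired certificate of \citet[Propositions~3 and~4]{opazo2026} follow from the two sides of one inequality. The upper side is proved as in that paper, by the usual variance argument for Hoeffding's lemma \citep{hoeffding1963}.

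\begin{proposition}[A two-sided loss bound]
\label{prop:loss}
For a label $y$, let $\ell_y(h)=-\log\softmax(Wh)_y$, $g=W^\top(p-e_y)$, and $D=\max_{i,j}\lVert w_i-w_j\rVert_2$. Then $g$ and $D$ are invariant, and every $u\in\R^d$ satisfies
\begin{equation}
g^\top u\;\leq\;\ell_y(h+u)-\ell_y(h)\;\leq\;g^\top u+\tfrac18D^2\lVert u\rVert_2^2.
\label{eq:sandwich}
\end{equation}
The constant $1/8$ is optimal.
\end{proposition}

\begin{proof}
Shifts preserve row differences, and they preserve $g$ because $\one^\top(p-e_y)=0$. The function $\psi(t)=\ell_y(h+tu)$ has $\psi'(0)=g^\top u$, and $\psi''(t)$ is the variance of the entries of $Wu$ under $\softmax(W(h+tu))$. These entries lie in an interval of length $D\lVert u\rVert_2$. Their variance is at most their mean squared distance from its midpoint, so $0\leq\psi''\leq D^2\lVert u\rVert_2^2/4$. Integrating twice gives Equation~\eqref{eq:sandwich}. The upper bound on $\psi''(0)$ is attained when $K=2$, $p$ is uniform, and $u$ is parallel to the row difference. Letting such a $u$ tend to zero proves optimality.
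\end{proof}

\paragraph{The upper side gives the repair.}
For $D>0$ and $\epsilon>0$, Cauchy--Schwarz bounds the loss increase by $\epsilon$ whenever
\[
\lVert u\rVert_2\leq\frac{2\epsilon}{\lVert g\rVert_2+\sqrt{\lVert g\rVert_2^2+D^2\epsilon/2}},
\]
the positive root of $\rho\lVert g\rVert_2+D^2\rho^2/8=\epsilon$. Dividing by a Lipschitz constant of the feature map gives an input radius. If $D=0$, the loss is constant.

\paragraph{The lower side gives the counterexample.}
Opazo's example has classes $0$ and $1$, the scalar feature $h=x\in[0.99,1]$, and three training points at $x=1$ with labels $1,1,0$. The empirical risk $-\frac13\log\bigl(p_1^2(1-p_1)\bigr)$ is least exactly at $p_1=2/3$, that is, on the orbit of $W=(0,\log2)^\top$. At this $W$, we have $\Braw=\frac49(\log2)^2$, and $g=-\frac13\log2$ for $y=1$. Recall that $0.693<\log2<0.6932$. The perturbation $u=-0.01$ thus raises the loss by at least $(\log2)/300>2.31\times10^{-3}$. With radius $\delta=0.01$, feature lower bound $r=0.99$, and Lipschitz constant one, the expression of \citet[Proposition~8]{walter2026} equals
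\[
\frac{\delta^2}{2r^2}\Braw+\frac{\delta^3}{24r^3}Kd
=\frac{2(\log2)^2}{9\cdot99^2}+\frac1{12\cdot99^3}<1.1\times10^{-5}.
\]
It is too small by a factor exceeding $210$ at a global empirical-risk minimum.

\section{Limitations and conclusion}

The simplification concerns the independence claim, which is the only part of the main theorem that needs more than differentiation and linear algebra. The companion results already had short proofs, and we claim no new method for them. As in the original theorem, independence is established for one example with a fixed feature. For minibatches or trainable features, Corollary~\ref{cor:main}(i) still applies, but its hypothesis must be checked separately. We do not revisit the experiments of \citet{opazo2026}.

In the fixed-feature setting, the obstruction to retuning is that a convex parabola and a concave logarithm cannot meet three times. Once three logits are distinct, no nonzero coefficients can make the raw proxy act identically on two gauge-equivalent classifiers of different norms.

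\end{document}
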